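# Learning Only the Preconditioner: Three Uzawa Layers Suffice for Nonsmooth Optimal Control Unless the Weights Are Tied

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iUzawa-Net unrolls an inexact Uzawa method and learns its PDE solves, its resolvent and its preconditioner. We ask what can be gained by learning the preconditioner alone, with all other modules exact. If each layer has its own symmetric positive definite preconditioner, then three layers solve box-constrained and sparse control problems for the Poisson and heat equations to any relative accuracy, simultaneously for all data in $L^2$. Two layers never suffice, and four suffice for every compact injective solution operator. If the layers share one preconditioner, then box-constrained elliptic problems require depth of order $\log(1/\varepsilon)$, however that operator is chosen. Without a proximal term, the best shared preconditioner is a scalar step size.

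## 1 Introduction

When an optimal control problem must be solved for many different data, it can pay to tune a solver offline and run only a few of its steps online. The iUzawa-Net of Song, Yuan, Yue and Zeng [15] follows this plan in function space. Each layer imitates one step of an inexact Uzawa method, with trainable modules in place of the PDE solves, the nonsmooth resolvent and the preconditioner.

The PDE solves and the resolvent have correct values that their modules are meant to approximate. The preconditioner has none, so it is the one place where learning can improve the algorithm itself. This suggests the following question.

*How many layers are needed if every module is exact and only the preconditioners are learned?*

### 1.1 Model

Let $\Omega$ be a bounded domain in space or space-time, and let $U=Y=L^2(\Omega)$ with norm $\|\cdot\|$. We study

$$\min_{u\in U}\ \frac12\|S(u+f)-y_d\|^2+\frac\alpha2\|u\|^2+\theta(u),\qquad \theta(u)=\beta\|u\|_{L^1}+I_{U_{ad}}(u).\tag{1.1}$$

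Here $\alpha>0$, $\beta\ge0$, and $I_{U_{ad}}$ is the indicator functional of $U_{ad}=\{u: a\le u\le b\}$, with constants $a<0<b$. Throughout, the linear operator $S:U\to Y$ is **compact and injective**. The three PDE solution operators in [15, Section 5] have these properties.

The data enter only through $z=Sf-y_d$. The optimal pair $w^*=(u^*,p^*)$ is the unique solution of

$$0\in\alpha u^*+\partial\theta(u^*)+S^*p^*,\qquad p^*=Su^*+z.\tag{1.2}$$

We put

$$H=I+\alpha^{-1}SS^*,\qquad \kappa=\|H\|,\qquad \rho_*=\frac{\kappa-1}{\kappa+1}.$$

### 1.2 Classical Methods for Problem (1.1)

Inexact Uzawa methods were analyzed for linear systems in [3] and for elliptic control problems in [14]. Without a proximal term, the method is a preconditioned gradient iteration for the dual problem, and a constant scalar step gives the contraction factor $\rho_*$ [13].

Predetermined scalar schedules reduce the iteration count of gradient descent from $O(\kappa\log(1/\varepsilon))$ to about $O(\kappa^{0.79}\log(1/\varepsilon))$ [2]. This is optimal for such schedules over all smooth strongly convex objectives [10]. The factor $\log(1/\varepsilon)$ is present in all of these bounds.

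### 1.3 Unrolled Networks and Operator Learning

Unrolling goes back to [9]. For sparse recovery, learned weights give linear convergence [5], and parameters adapted to each instance give superlinear convergence [6]. Ablin et al. [1] show that the deep layers of a convergent Lasso network reduce to ISTA steps with learned step sizes. Kratsios, Neufeld and Schmocker [11] solve families of convex programs by neural operators whose depth grows with the accuracy.

The closest result on preconditioners is due to Fahy, Golbabaee and Ehrhardt [8, Proposition 3.2]. One preconditioned step solves finitely many instances, provided their initial gradients are linearly independent.

For (1.1), two approximation theorems are proved in [15], both on compact sets of data. The first uses two layers, but lets a generic neural operator replace $S^*$, so the layers are not Uzawa steps. The second tracks the Uzawa method with tied weights and uses $O(\log(1/\varepsilon))$ layers. No lower bound on the depth is given there.

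### 1.4 Methodology

#### 1.4.1 Exact iUzawa-Nets

Fix $\tau\ge0$. The resolvent $\Phi=((\alpha+\tau)I+\partial\theta)^{-1}$ acts pointwise through

$$\phi(t)=\operatorname{proj}_{[a,b]}\Big(\frac{\operatorname{sgn}(t)\,(|t|-\beta)_+}{\alpha+\tau}\Big).$$

A *preconditioner* is a bounded self-adjoint operator $P$ on $Y$ with $P\succeq\gamma I$ for some $\gamma>0$. It corresponds to $Q_S^{-1}$ in [15]. An *exact iUzawa-Net* is the recursion

$$u^{k+1}=\Phi(\tau u^k-S^*p^k),\qquad p^{k+1}=p^k+P_k(Su^{k+1}+z-p^k),\qquad u^0=p^0=0,\tag{1.3}$$

where the preconditioners $P_k$ do not depend on $z$. It is *weight tied* if all $P_k$ are equal. We write $w^k=(u^k,p^k)$.

#### 1.4.2 Ideas of the proofs

For the upper bound, the points of a very small subset of $\Omega$ serve as the neurons of a shallow network. Treating points of the domain as neurons is a familiar idea; see, e.g., [16, Section 7.3]. The difficulty is that the weights in (1.3) are symmetric, positive and coupled across layers. We remove the coupling by adding directions that $S^*$ nearly annihilates. We then confine the side effects of symmetry to the small subset, where the control bounds make them harmless.

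For the lower bounds, we use that a repeated symmetric preconditioner makes the error norms nearly log-convex in the layer index.

### 1.5 Contributions

1. **Untied depth is constant.** Four layers reach any relative accuracy on the whole data space. Three layers suffice for the Poisson and heat equations, and two never do (Theorem 3.6 and Proposition 3.8).
2. **Preconditioning alone is universal.** We characterize all operators that exact iUzawa-Nets can approximate. Layers beyond the fourth add nothing to this class (Corollary 3.7).
3. **Tied depth is logarithmic.** For $\beta=\tau=0$, the minimax relative dual error of $L$ tied layers is exactly $\rho_*^L$ (Theorem 4.1). For elliptic problems with $\beta=0$, logarithmic depth is necessary already on compact sets, for every $\tau\ge0$ (Theorems 4.4 and 4.5). For the Poisson equation with $\beta=\tau=0$, it is necessary even if only the control error relative to the data is measured (Theorem 4.6).

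The upper bounds are statements about expressivity. Their preconditioners are finite-rank perturbations of multiples of the identity, and we do not bound their ranks or norms. They are more general than the Fourier multipliers implemented in [15]. The lower bounds hold for all preconditioners, including those multipliers.

### 1.6 Organization

Section 2 collects assumptions and basic estimates. Section 3 treats untied networks, Section 4 treats tied networks, and Section 5 lists open questions.

## 2 Exact iUzawa-Nets: Assumptions and Basic Estimates

The following assumption is needed only to pass from four layers to three.

**Assumption 2.1.** There is a dense subspace $\mathcal D\subset Y$ such that $S^*\mathcal D\subset L^\infty(\Omega)$ and any finitely many functions in $S^*\mathcal D$ vanish on a common set of positive measure.

It holds for the following two state equations of [15].

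(i) *The heat equation with Dirichlet conditions.* Let $\mathcal D$ consist of the smooth functions with compact support in the space-time cylinder. Their adjoint states are bounded and vanish near the final time.

(ii) *The Poisson equation on $(0,1)^2$ with Dirichlet conditions.* Let $\varphi=\sin(i\pi x_1)\sin(j\pi x_2)$, and let $\chi\in C_c^\infty(\mathbb R^2)$ equal $1$ near the origin. Put $\varphi_r=(1-\chi(\cdot/r))\varphi$. Since $\varphi=O(|x|^2)$ and $\nabla\varphi=O(|x|)$, the function $\Delta(\varphi-\varphi_r)$ is bounded uniformly in $r\le1$. Its support has area $O(r^2)$. Hence the functions $\Delta\varphi_r$ span a dense subspace $\mathcal D$, and each element of $S^*\mathcal D$ is bounded and vanishes near the corner.

We set $L_0=3$ if Assumption 2.1 holds, and $L_0=4$ otherwise.

For a map $g$ on $Y$ and $0<R\le\infty$, let

$$[g]_R=\sup\{\|g(z)\|/\|z\| : 0<\|z\|\le R\}.$$

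The map $\Phi$ is $\alpha^{-1}$-Lipschitz and $\Phi(0)=0$. By induction, each layer output in (1.3) therefore depends continuously, in $[\cdot]_\infty$, on the operators $P_k$ in the operator norm. So we may construct positive *semidefinite* operators $P_k$ and add a small multiple of the identity at the end.

Write $\phi(t)=\phi'(0)t+\psi(t)$. The function $\psi$ is Lipschitz and vanishes near $0$. Let $\Psi$ be its pointwise action on $U$. Compact subsets of $L^2$ are uniformly square integrable, so

$$\|\Psi(S^*p)\|=o(\|p\|)\qquad\text{as }p\to0.\tag{2.1}$$

**Definition 2.2.** A map $h:Y\to U$ is *admissible* if $h(0)=0$, if $z_n\rightharpoonup z$ implies $h(z_n)\to h(z)$ in norm, and if $h$ is odd in the case $a=-b$.

**Lemma 2.3.** *There are an admissible map $h$ and a compact linear operator $C_0$ such that $u^*=\Phi(h(z))$ and $h(z)=C_0z+o(\|z\|)$ as $z\to0$.*

*Proof.* Take $h(z)=\tau u^*-S^*p^*=(\tau I-S^*S)u^*-S^*z$. Then $u^*=\Phi(h(z))$ by (1.2). Strong monotonicity gives

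$$\alpha\|u^*(z_1)-u^*(z_2)\|\le\|S^*(z_1-z_2)\|.$$

Together with the compactness of $S^*$ and the uniqueness of $w^*$, this shows that $h$ is admissible.

Testing (1.2) with $u^*$ gives $\langle p^*,Su^*\rangle\le0$, whence $\|p^*\|\le\|z\|$. The solution does not depend on $\tau$, so we may use (2.1) for $\tau=0$. It gives $u^*=-cS^*p^*+o(\|z\|)$ with a constant $c\ge0$. Thus $p^*=(I+cSS^*)^{-1}z+o(\|z\|)$, and we can take $C_0=-(1+\tau c)S^*(I+cSS^*)^{-1}$. ∎

The next estimate is a form of the known contraction property of the method.

**Lemma 2.4** (cf. [15, Lemma 4.3])**.** *Let $d^k=u^k-u^*$ and $e^k=p^k-p^*$. If $P_k=\kappa^{-1}I$, then*

$$(\alpha+\tau)\|d^{k+1}\|^2+\kappa\|e^{k+1}\|^2\le\tau\|d^k\|^2+(\kappa-1)\|e^k\|^2.$$

*Proof.* Monotonicity of $\partial\theta$ gives $2\langle e^k,Sd^{k+1}\rangle\le\tau\|d^k\|^2-(\tau+2\alpha)\|d^{k+1}\|^2$. The Cauchy–Schwarz inequality gives $\|Sd^{k+1}-e^k\|^2\le\kappa(\alpha\|d^{k+1}\|^2+\|e^k\|^2)$. Insert both into the square of $e^{k+1}=e^k+\kappa^{-1}(Sd^{k+1}-e^k)$. ∎

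In particular, $O(\log(1/\varepsilon))$ tied layers always suffice.

## 3 Universal Approximation by Preconditioning Alone

We first approximate the target by an auxiliary network with three independent linear operators. We then show that preconditioners can produce these operators.

### 3.1 An Auxiliary Network

The first lemma is a bias-free version, with relative error, of the approximation theorems in [4, 12]. The reduction to powers of linear forms is standard [12], and weak compactness of balls is used as in [7].

**Lemma 3.1.** *Let $g$ be admissible with $g(z)=o(\|z\|)$ as $z\to0$. For all $R<\infty$ and $\varepsilon>0$, there are $\xi_1,\dots,\xi_m\in Y$ and $q_1,\dots,q_m\in U$ with*

$$\Big[g-\sum_{i=1}^m\psi(\langle\xi_i,\cdot\rangle)\,q_i\Big]_R<\varepsilon.$$

*Proof.* Let $\Pi_n$ be the projection onto the first $n$ vectors of an orthonormal basis, and put $g_n=\Pi_n\circ g\circ\Pi_n$. If $z_n\rightharpoonup z$, then $\Pi_nz_n\rightharpoonup z$, so $g_n(z_n)-g(z_n)\to0$. Weak compactness now shows that $g_n\to g$ uniformly on balls. Since $[g_n]_r\le[g]_r\to0$ as $r\to0$, we obtain $[g_n-g]_R\to0$.

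It therefore suffices to approximate a continuous $G:\mathbb R^n\to\mathbb R$ with $G(\zeta)=o(|\zeta|)$, which is odd if $a=-b$. After a radial cutoff, we may assume that $G$ vanishes near $0$. Apply the Weierstrass theorem to $G(\zeta)/|\zeta|^2$. This approximates $G$ in $[\cdot]_R$ by a polynomial without constant or linear terms, which can be taken odd if $G$ is odd. Homogeneous polynomials are combinations of powers of linear forms. So it remains to approximate $t^k$ on bounded intervals, with error at most $\varepsilon|t|$, by combinations of the functions $\psi(st)$. Here $k\ge2$, and $k$ is odd if $a=-b$.

A change of variables gives

$$\int_0^\infty\frac{\psi(st)+(-1)^k\psi(-st)}{s^{k+1}}\,ds=c_kt^k,\qquad c_k=\int_0^\infty\frac{\psi(s)+(-1)^k\psi(-s)}{s^{k+1}}\,ds.$$

For odd $k$, the numerator in $c_k$ is nonpositive if $\beta=0$ and nonnegative if $\beta>0$. For even $k$, it equals $\min\{\sigma,b\}-\min\{\sigma,|a|\}$ with $\sigma=(s-\beta)_+/(\alpha+\tau)$. In each case that we need, it has one sign and is not identically zero. Hence $c_k\ne0$.

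For bounded $t$, the first integrand vanishes for small $s$, and the range $s\ge s_1$ contributes $O(|t|s_1^{1-k})$. On the remaining interval, Riemann sums converge with error $o(1)|t|$, because $\psi$ is Lipschitz. ∎

Next we place the directions $\xi_i$ at points of $\Omega$.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_m\in Y$ and $\eta>0$. There is a bounded measurable map $\xi$ from $\Omega$ into a finite-dimensional subspace of $Y$ such that each set $E_i=\{x:\|\xi(x)-\xi_i\|<\eta\}$ has positive measure. Under Assumption 2.1, it can be chosen so that the operator $(Az)(x)=\langle\xi(x),z\rangle$ equals $-S^*P$ for some $P\succeq0$ of finite rank.*

*Proof.* For the first assertion, take a simple function. For the second, we may assume by density that $\xi_i\in\mathcal D$. Choose disjoint sets $\omega_1,\dots,\omega_m$ of positive measure on which all $S^*\xi_j$ vanish. Since $S$ is injective, $S^*\mathcal D$ is dense in $U$. So there are $v_j\in\mathcal D$ with $-S^*v_j$ as close to $1_{\omega_j}$ as we wish. For $s>0$, put

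$$P=s^{-1}\sum_j(\xi_j+sv_j)\otimes(\xi_j+sv_j).$$

Then $-S^*P$ has the stated form, with the bounded map

$$\xi(x)=-\sum_j\big(s^{-1}S^*\xi_j+S^*v_j\big)(x)\,(\xi_j+sv_j).$$

On $\omega_i$, the terms with $s^{-1}$ vanish. Choosing first the $v_j$ and then $s$ small, we make the mean of $\|\xi(x)-\xi_i\|$ over $\omega_i$ less than $\eta$. ∎

For bounded linear operators $A,B,C$, define

$$\mathcal N_{A,B,C}(z)=\Phi\big((\tau I-B)\Phi(Az)+Cz\big).$$

This map depends continuously on $(A,B,C)$ in $[\cdot]_\infty$.

**Lemma 3.3.** *Let $h$ be admissible with $h(z)=C_0z+o(\|z\|)$ and $C_0$ compact. For all $R<\infty$ and $\varepsilon>0$, there are finite-rank operators $A$ and $B\succeq0$ and a compact operator $C$ with*

$$[\mathcal N_{A,B,C}-\Phi\circ h]_R\le(1+3/\alpha)\varepsilon.$$

*Under Assumption 2.1, one can take $A=-S^*P$ with $P\succeq0$ of finite rank.*

*Proof.* Apply Lemma 3.1 to $g=h-C_0$, and then apply Lemma 3.2. Put $n(z)=\Psi(Az)$. For subsets $F_i\subset E_i$ of positive measure, define

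$$Tu=\sum_i\Big(\frac1{|F_i|}\int_{F_i}u\,dx\Big)q_i,\qquad \tilde h(z)=C_0z+Tn(z).$$

Since $\psi$ is Lipschitz, a small enough $\eta$ gives $[\tilde h-h]_R<\varepsilon$ for *every* choice of the $F_i$.

Since $\xi$ is bounded, there is $r>0$ such that $n(z)=0$ for $\|z\|\le r$. This radius does not depend on the $F_i$. We now make three choices, in order:

- sets $F_i$ whose union $F$ satisfies $(b-a)|F|^{1/2}\le\varepsilon r$;
- a finite-rank orthogonal projection $\Pi$ with $\Pi q_i=q_i$ for all $i$ and $\tau\|(I-\Pi)n(z)\|\le\varepsilon r$ for $\|z\|\le R$;
- a number $s>0$ with $s^2\|n(z)\|\le\varepsilon r$ for $\|z\|\le R$.

The last two are possible because $n$ maps balls to relatively compact sets. Let

$$B=\tau\Pi+(s\Pi-s^{-1}T)^*(s\Pi-s^{-1}T)=(\tau+s^2)\Pi-T+T^*(s^{-2}T-I),$$

and let $C=C_0-\phi'(0)(\tau I-B)A$. Then

$$\mathcal N_{A,B,C}(z)=\Phi\Big(\tilde h(z)+\tau(I-\Pi)n(z)-s^2\Pi n(z)-T^*(s^{-2}T-I)n(z)\Big).$$

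For $\|z\|\le r$, this equals $\Phi(\tilde h(z))$. Let $r<\|z\|\le R$. Functions in the range of $T^*$ vanish outside $F$, and on $F$ any two values of $\phi$ differ by at most $b-a$. Hence

$$\|\mathcal N_{A,B,C}(z)-\Phi(\tilde h(z))\|\le 2\varepsilon r/\alpha+\varepsilon r\le(1+2/\alpha)\varepsilon\|z\|.$$

Adding $[\Phi\circ\tilde h-\Phi\circ h]_R\le\varepsilon/\alpha$ completes the proof. ∎

### 3.2 Decoupling Consecutive Preconditioners

The control $u^3$ depends on $P_0$ and $P_1$ only through $S^*P_0$, $S^*P_1S$ and $S^*P_1(I-P_0)$. Our key lemma says that the third operator can be prescribed almost without changing the first two.

**Lemma 3.4.** *Let $P\succeq0$ and $B\succeq0$ have finite rank, and let $C,K:Y\to U$ be compact. For every $\eta>0$, there are finite-rank operators $P',P''\succeq0$ with*

$$\|S^*(P'-P)\|+\|K(P'-P)\|<\eta,\qquad\|S^*P''S-B\|<\eta,\qquad\|S^*P''(I-P')-C\|<\eta.$$

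*Proof.* We are free to perturb $B$ and $C$ slightly. So assume that $C$ has finite rank, and add to $B$ a small multiple of the projection onto the range of $C$. Then $B=WW^*$ and $C=WD^*$ for some linear maps $W:\mathbb R^m\to U$ and $D:\mathbb R^m\to Y$. Since $S^*$ has dense range, a further small perturbation gives $W=S^*X$ with $X:\mathbb R^m\to Y$.

Let $V$ be the sum of the ranges of $P$, $X$ and $D$. Compact operators map orthonormal sequences to null sequences. So for each $t\ge1$ there is an isometry $Z:\mathbb R^m\to V^\perp$ with $\|S^*Z\|+\|KZ\|\le t^{-2}$. Define

$$J=X-PX-D,\qquad X_t=X+tZ,\qquad Z_t=Z+t^{-1}J,$$

$$P'=P+Z_tZ_t^*,\qquad P''=X_tX_t^*.$$

We have $PZ=0$ and $Z_t^*X_t=tI+t^{-1}J^*X$. Therefore, as $t\to\infty$,

$$(I-P')X_t=X+tZ-PX-(tZ+J)+O(t^{-1})=D+O(t^{-1}).$$

Also $S^*X_t=W+O(t^{-1})$. It follows that $S^*P''S\to WW^*$ and

$$S^*P''(I-P')=(S^*X_t)\big((I-P')X_t\big)^*\to WD^*.$$

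Finally, $Z_t$ stays bounded, while $S^*Z_t$ and $KZ_t$ are $O(t^{-1})$. ∎

**Proposition 3.5.** *Let $h$ be as in Lemma 3.3. For all $R<\infty$ and $\varepsilon>0$, some exact iUzawa-Net satisfies $[u^{L_0}-\Phi\circ h]_R<\varepsilon$.*

*Proof.* Fix $A,B,C$ from Lemma 3.3. It suffices to approximate $\mathcal N_{A,B,C}$ in $[\cdot]_\infty$. Write $r^k=Su^{k+1}+z-p^k$. Since $u^1=0$, the recursion (1.3) gives

$$p^1=P_0z,\quad u^2=\Phi(-S^*P_0z),\quad r^1=Su^2+(I-P_0)z,\quad r^2=S(u^3-u^2)+(I-P_1)r^1.\tag{3.1}$$

*Three layers.* By (3.1), $u^3=\mathcal N_{A',B',C'}(z)$ with

$$A'=-S^*P_0,\qquad B'=S^*P_1S,\qquad C'=A'-S^*P_1(I-P_0).$$

Under Assumption 2.1 we have $A=-S^*P$. Lemma 3.4, applied to $(P,B,A-C)$, yields $P_0$ and $P_1$ for which $(A',B',C')$ is arbitrarily close to $(A,B,C)$.

*Four layers.* Put $K=A-C$ and let $\eta<1$. Lemma 3.4, applied to $(0,0,-A)$, yields $P_0$ and $\tilde P_1$ with

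$$\|S^*P_0\|+\|KP_0\|<\eta,\qquad\|S^*\tilde P_1S\|<\eta,\qquad\|S^*\tilde P_1(I-P_0)+A\|<\eta.$$

Apply the lemma again to $(\tilde P_1,B,K)$, with tolerance $\eta/(1+\|P_0\|)$, to obtain $P_1$ and $P_2$.

Write $\approx$ for equality up to $O(\eta\|z\|)$, with a constant independent of $\eta$ and $z$. Then $u^2\approx0$, $Kr^1\approx Kz$ and $\|r^1\|=O((1+\|P_0\|)\|z\|)$. Using (3.1), we find in turn

$$S^*p^2=S^*P_0z+S^*P_1r^1\approx S^*\tilde P_1r^1\approx-Az,\qquad u^3\approx\Phi(Az),$$

$$S^*p^3=S^*p^2+S^*P_2r^2\approx-Az+Bu^3+Kz=Bu^3-Cz.$$

Hence $u^4\approx\mathcal N_{A,B,C}(z)$. ∎

### 3.3 $\varepsilon$-Optimality at Constant Depth

We can now prove the main result.

**Theorem 3.6.** *Let $\beta,\tau\ge0$. Let $L_0=3$ under Assumption 2.1, and $L_0=4$ otherwise. For every $\varepsilon>0$, there are preconditioners $P_0,P_1,\dots$ such that*

$$\|w^k-w^*\|\le\varepsilon\|w^*\|\qquad\text{for all }k\ge L_0\text{ and all }(y_d,f)\in Y\times U.$$

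*Moreover, $w^k\to w^*$ linearly as $k\to\infty$.*

*Proof.* Let $\varepsilon_1>0$ and $R=(b-a)|\Omega|^{1/2}/\varepsilon_1$. Lemma 2.3 and Proposition 3.5 give $P_0,\dots,P_{L_0-2}$ with $[u^{L_0}-u^*]_R<\varepsilon_1$. Both controls lie in $U_{ad}$, so their distance never exceeds $\varepsilon_1R$. Hence

$$[u^{L_0}-u^*]_\infty\le\varepsilon_1.\tag{3.2}$$

Take $P_{L_0-1}=I$. Then $p^{L_0}=Su^{L_0}+z$, so $p^{L_0}-p^*=S(u^{L_0}-u^*)$.

For $k\ge L_0$, take $P_k=\kappa^{-1}I$. By Lemma 2.4, the later errors converge linearly to zero and are at most a fixed multiple of $\varepsilon_1\|z\|$. Since $\|z\|\le(1+\|S\|)\|w^*\|$ by (1.2), it remains to take $\varepsilon_1$ small. ∎

Compared with the tracking theorem of [15], the depth no longer depends on $\varepsilon$, the data are unrestricted, and the error is relative. The construction also applies to targets that have nothing to do with (1.1).

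**Corollary 3.7.** *Let $L\ge L_0$. A map $G:Y\to U$ is a limit, uniformly on bounded sets, of outputs $u^L$ of exact iUzawa-Nets if and only if $G$ is admissible and takes values in $U_{ad}$.*

*Proof.* By induction, $u^k$ is admissible, and $p^k$ is weakly sequentially continuous, zero at $0$, and odd if $a=-b$. Admissibility and feasibility pass to the limit. This proves necessity.

Conversely, let $\delta>0$ and put $h_0=(\alpha+\tau)G+\beta\operatorname{proj}_{[-1,1]}(G/\delta)$. Then $|\Phi(h_0(z))-G(z)|\le\delta$ pointwise. The map $h(z)=(1-\delta/\|h_0(z)\|)_+h_0(z)$ is admissible, lies within $\delta$ of $h_0$, and vanishes near $0$. Proposition 3.5 applies to it with $C_0=0$. If $L>L_0$, prepend layers with $P_k$ close to $0$. ∎

Thus, in an untied network, knowing that every layer is an exact Uzawa step says almost nothing about what the network computes.

### 3.4 Two Layers Do Not Suffice

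**Proposition 3.8.** *There are $z_0,z_1\in Y$ and $c>0$ such that every exact iUzawa-Net with $L\le2$ has $\|u^L-u^*\|\ge c$ at one of the data $z_0$, $z_1$ and $(z_0+z_1)/2$.*

*Proof.* For $L\le2$, we have $u^L=\Phi(Az)$ with $A$ linear. Since $\phi$ is monotone, the output at a midpoint lies a.e. between the outputs at the endpoints. This property is preserved by $L^2$ limits. So it suffices to show that $u^*$ violates it for some $z_0,z_1$.

Suppose not. Let $G=\alpha I+S^*S$ and $\Sigma=(G+\partial\theta)^{-1}$, so that $u^*=\Sigma(-S^*z)$. The map $\Sigma$ is continuous and $S^*$ has dense range. Hence $\Sigma$ has the same property on all of $U$.

For a measurable set $E$ and $t>0$, put

$$u_0=\tfrac b2,\qquad u_1=\tfrac b2(1+1_E),\qquad g_0=Gu_0+\beta,\qquad g_1=Gu_1+\beta+2t1_E.$$

Then $\Sigma(g_i)=u_i$, so $u=\Sigma((g_0+g_1)/2)$ satisfies $u_0\le u\le u_1$. With $\bar u=(u_0+u_1)/2$, its optimality condition gives

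$$G(\bar u-u)+t1_E=0\qquad\text{a.e. on }\{u<b\}.$$

Outside $E$ we have $u=\bar u=b/2$, so $S^*S(\bar u-u)=0$ there. Since $\|G(\bar u-u)\|$ is bounded in $t$, the set $E\cap\{u<b\}$ has measure $O(t^{-2})$. Thus $u\to u_1$ as $t\to\infty$, and $S^*S1_E=0$ outside $E$.

Applying this to the complement of $E$ as well gives $S^*S1_E=1_E\,S^*S1$ for every $E$. So $S^*S$ is a multiplication operator. Being compact, it is zero, which contradicts the injectivity of $S$. ∎

Under Assumption 2.1, the least depth that achieves every accuracy is therefore exactly three.

## 4 Depth Lower Bounds under Weight Tying

In this section $\beta=0$ and $P_k=P$ for all $k$. The preconditioner may depend on the depth $L$, and its norm is unrestricted. We first compute a minimax error, then treat compact sets of data, and finally consider the control alone.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S$, with orthonormal vectors $v_j$ satisfying $SS^*v_j=\sigma_j^2v_j$. For $\tau=0$, the error $e^k=p^k-p^*$ obeys

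$$e^{k+1}=e^k-P\,\Gamma(e^k),\qquad\Gamma(e)=e-S\big(\Phi(-S^*(p^*+e))-u^*\big)=e+\alpha^{-1}SD_eS^*e.\tag{4.1}$$

Here $D_e$ is multiplication by a difference quotient of $\operatorname{proj}_{[a,b]}$, so $0\le D_e\le1$.

The operator $M=I-PH$ is self-adjoint for the inner product $\langle H\cdot,\cdot\rangle$, whose norm we denote by $\|\cdot\|_H$. For any self-adjoint operator $T$ and $q\ne0$, the norms $m_k$ of $T^kq$ satisfy $m_k^2\le m_{k-1}m_{k+1}$. Hence

$$m_{k+1}\ge(m_1/m_0)\,m_k.\tag{4.2}$$

### 4.1 The Best Shared Preconditioner Is a Scalar

The following proof adapts the classical comparison of two quadratics for constant step sizes [13].

**Theorem 4.1.** *Let $\tau=0$. For every $L$,*

$$\min_P\ \sup_{z\ne0}\frac{\|p^L-p^*\|}{\|p^*\|}=\rho_*^L,$$

*and the minimum is attained at $P=\frac2{\kappa+1}I$.*

*Proof.* The upper bound follows from (4.1), since $I\preceq I+\alpha^{-1}SD_eS^*\preceq\kappa I$.

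For the lower bound, take $z=tv_1$ and put $\pi=\langle Pv_1,v_1\rangle$. As $t\to\infty$, the controls stay bounded, so the relative error tends to $\|(I-P)^Lv_1\|$. By (4.2), this is at least $|1-\pi|^L$. As $t\to0$, it tends to $\|M^Lv_1\|$ by (2.1). Again by (4.2),

$$\|M^Lv_1\|\ge\kappa^{-1/2}\|M^Lv_1\|_H\ge|1-\kappa\pi|^L.$$

Finally, $\max\{|1-\pi|,|1-\kappa\pi|\}\ge\rho_*$. ∎

### 4.2 Compact Data Sets without a Proximal Term

The limits $t\to0$ and $t\to\infty$ give no information about absolute errors on compact sets. For those we use the next assumption. It holds for both elliptic equations in [15, Section 5], as their explicit eigenfunctions show.

**Assumption 4.2.** We have $\|S^*v\|_{L^\infty}\le\Lambda\|v\|$ for all $v$, $S^*v_1\ne0$ a.e., and $\sigma_n\asymp n^{-\nu}$ for some $\nu>0$.

Put $r=\alpha\min\{|a|,b\}/\Lambda$. We call (1.2) and (1.3) with $\theta=0$ the *unconstrained* problem and recursion. If their dual solution and dual iterates have norm at most $r$, then their controls lie in $U_{ad}$. In that case they coincide with the constrained ones.

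We need a perturbed version of (4.2) whose error term does not involve $\|P\|$.

**Lemma 4.3.** *Let $e^{k+1}=e^k-PG_ke^k$, where $P$ and $G_k$ are self-adjoint and $\|G_k-I\|\le\frac12$. Put*

$$m_k=\langle G_ke^k,e^k\rangle^{1/2},\qquad s_k=m_{k+1}/m_k,\qquad\delta_k=\|G_{k+1}-G_k\|.$$

*If $e^{k+1}\ne0$ and $s_{k+1}\le1$, then $s_{k+1}\ge s_k-3(\delta_k+\delta_{k+1})$.*

*Proof.* Symmetry of $P$ gives $\langle e^k-e^{k+1},G_{k+1}e^{k+1}\rangle=\langle G_ke^k,e^{k+1}-e^{k+2}\rangle$. Since $\|e^j\|^2\le2m_j^2$, it follows that

$$\langle G_ke^k,e^{k+2}\rangle=m_{k+1}^2+\langle(G_k-G_{k+1})e^k,e^{k+1}\rangle\ge m_{k+1}^2-2\delta_km_km_{k+1}.$$

By the Cauchy–Schwarz inequality for $G_k$, the left side is at most $(1+\delta_k+\delta_{k+1})m_km_{k+2}$. Divide by $m_km_{k+1}$. ∎

**Theorem 4.4.** *Let $\tau=0$ and let Assumption 4.2 hold. For every $0<\rho<\rho_*$, there are $\bar z\in Y$ and $c>0$ such that, for all $P$ and $L$,*

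$$\max_{z=s\bar z,\ 0\le s\le1}\|p^L-p^*\|\ge c\rho^L.$$

*Proof.* We take $\bar z=tv_1-S\Phi(-tS^*v_1)$ with a large $t$ that does not depend on $P$ or $L$. Its dual solution is $p^*=tv_1$, and $\bar z/t\to v_1$ as $t\to\infty$. Constants $C$ are independent of $t$, $P$ and $L$.

*Step 1: choice of $t$.* Let $y_t=-tS^*v_1/\alpha$, and define

$$d_t=\min\Big\{1,\frac{b-a}{\operatorname{dist}(y_t,[a,b])}\Big\},\qquad\ell_t=\operatorname{dist}(y_t,\{a,b\}),\qquad\eta_t=\frac{\Lambda^2}\alpha\int_\Omega\Big(d_t+\log_+\frac1{\ell_t}\Big)dx.$$

We have $d_t\to0$ a.e. The function $\log_+(1/\operatorname{dist}(\cdot,\{a,b\}))$ is integrable on $\mathbb R$ and bounded near $0$. Its mean between $s$ and $2s$ is therefore bounded for $s\neq0$ and tends to $0$ as $|s|\to\infty$. By Fubini's theorem and dominated convergence, the mean of $\eta_t$ over $[T,2T]$ tends to $0$ as $T\to\infty$. We let $t\to\infty$ along a sequence with $\eta_t\to0$.

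*Step 2: variation of the secant operators.* Consider (4.1) for the datum $\bar z$. Where $S^*e=0$, set $D_e=D_0:=1_{\{a<y_t<b\}}$. Then $0\le D_e\le d_t$ for every $e$, and $D_e=D_0$ wherever $\alpha\ell_t>\Lambda\|e\|$. Also $\|SDS^*\|\le\Lambda^2\|D\|_{L^1}$ for any bounded multiplier $D$. Since controls are bounded, we obtain

$$\|\Gamma(e)-e\|\le\min\{\eta_t\|e\|,C\}.$$

For $\|e\|\le1$, put $G(e)=I+\alpha^{-1}SD_eS^*$. For $\|e\|>1$, let $G(e)-I$ be a multiple of an orthogonal reflection, chosen to map $e$ to $\Gamma(e)-e$. In both cases $G(e)$ is self-adjoint, $G(e)e=\Gamma(e)$ and $\|G(e)-I\|\le\eta_t$.

We claim that every finite sequence with $\|g_{i+1}\|\le\rho_*\|g_i\|$ satisfies

$$\sum_i\|G(g_{i+1})-G(g_i)\|\le C\sqrt{\eta_t}.\tag{4.3}$$

For the terms with $\|g_i\|>1$, the bounds $\|G(g_i)-I\|\le(C\eta_t/\|g_i\|)^{1/2}$ have sum at most $C\sqrt{\eta_t}$. Among the terms with $\|g_i\|\le1$, a point $x$ satisfies $\alpha\ell_t(x)\le\Lambda\|g_i\|$ for at most $C(1+\log_+(1/\ell_t(x)))$ indices. So the norms $\|G(g_i)-G(0)\|$ of those terms have sum at most $C\eta_t$. The single passage between the two groups costs at most $2\eta_t$. This proves (4.3).

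*Step 3: long steps.* Suppose that $\langle P\bar z,\bar z\rangle>(1+\rho_*)\langle H^{-1}\bar z,\bar z\rangle$. With $q=H^{-1}\bar z$, this says $\langle HMq,q\rangle<-\rho_*\|q\|_H^2$. Let $\bar m=\max_{k\le L}\|M^kq\|_H$. By (4.2), $\|M^Lq\|_H\ge\rho_*^L\bar m$.

Take $s=\min\{1,r/(2\bar m)\}$. For the datum $s\bar z$, the unconstrained solution $sq$ and iterates $s(q-M^kq)$ have norm at most $r$. So they are the true ones, and

$$\|p^L-p^*\|\ge\kappa^{-1/2}\min\{\|q\|_H,r/2\}\,\rho_*^L.$$

*Step 4: short steps.* Otherwise, use the datum $\bar z$ and the notation of Lemma 4.3 with $G_k=G(e^k)$. Here $e^0=-tv_1$ and $e^1=P\bar z-tv_1$, so

$$\|e^1\|\,\|\bar z\|\ge t\langle v_1,\bar z\rangle-(1+\rho_*)\langle H^{-1}\bar z,\bar z\rangle=t^2(\rho_*+o(1)).$$

Fix $\rho_1\in(\rho,\rho_*)$. For large $t$, independently of $P$, we have $s_0\ge\rho_1$, and $s_k<\rho_1$ implies $\|e^{k+1}\|\le\rho_*\|e^k\|$.

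Suppose that $n$ is the first index with $s_n<\rho$. Let $j<n$ be the last index with $s_j\ge\rho_1$. Then (4.3) applies to $e^{j+1},\dots,e^{n+1}$, and Lemma 4.3 gives

$$\rho_1-\rho<s_j-s_n\le6\sum_{k=j}^n\delta_k\le12\eta_t+C\sqrt{\eta_t}.$$

This is false for large $t$. Hence $s_k\ge\rho$ for all $k$, and $m_L\ge\rho^Lm_0$. ∎

So the rate $\rho_*$ cannot be improved even on line segments of data.

### 4.3 Compact Data Sets with a Proximal Term

For $\tau>0$, the obstruction comes from high frequencies, where the control forgets its initial value only at a linear rate.

**Theorem 4.5.** *Let $\tau>0$ and let Assumption 4.2 hold. Let $\mathcal K$ be the compact set $\{Sg:\|g\|\le1\}$. There is $c>0$ such that $\max_{z\in\mathcal K}\|w^L-w^*\|\ge c^L$ for all $P$ and all $L\ge1$.*

*Proof.* Put $\vartheta=\tau/(\alpha+\tau)$ and $\rho=\vartheta/8$. Let $n$ be the least index with $\delta:=\sigma_n^2/\alpha\le\rho^{2L}/16$, and let $N=(L+1)n+1$. By Assumption 4.2, $\sigma_N\ge c_1^L$ for a constant $c_1>0$.

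We first study the unconstrained problem and recursion, which are linear in $z$. By counting dimensions, there is a unit vector $z\in\operatorname{span}\{v_1,\dots,v_N\}$ such that $z,p^1,\dots,p^L$ are all orthogonal to $v_1,\dots,v_n$. In particular, $p^*=H^{-1}z$ satisfies $\|p^*-z\|\le\delta$.

Put $y^k=z-p^k$, $m_k=\|y^k\|$ and $\bar m=\max_{k\le L}m_k\ge1$. We have

$$u^{k+1}=-\frac{1-\vartheta}\alpha\sum_{j=1}^k\vartheta^{k-j}S^*p^j,\qquad y^{k+1}=y^k-P(y^k+Su^{k+1}).\tag{4.4}$$

The first formula gives $\|Su^{k+1}\|\le2\delta\bar m$. For $0<k<L$, symmetry of $P$ gives

$$\langle y^{k-1}-y^k,\,y^k+Su^{k+1}\rangle=\langle y^k-y^{k+1},\,y^{k-1}+Su^k\rangle,$$

and therefore $m_k^2\le m_{k-1}m_{k+1}+8\delta\bar m^2$.

Let $\mu_k=(k+1)\rho^k\le1$ and $\lambda=\max_{k\le L}m_k/\mu_k\ge\bar m$. If this maximum were attained at some $0<k<L$, then

$$\lambda^2\rho^{2k}=\lambda^2(\mu_k^2-\mu_{k-1}\mu_{k+1})\le8\delta\lambda^2,$$

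contrary to the choice of $\delta$. Two cases remain.

If the maximum is attained at $k=L$, then $\|p^L-p^*\|\ge m_L-\delta\ge\bar m\rho^L/2$.

If it is attained at $k=0$, then $\bar m=1$ and $m_k\le\mu_k$ for all $k\le L$. By (4.4), $\alpha(u^L-u^*)=S^*q$ with

$$q=p^*-z+\vartheta^{L-1}z+(1-\vartheta)\sum_{j=1}^{L-1}\vartheta^{L-1-j}y^j.$$

Since $\sum_{j\ge1}(j+1)8^{-j}<\frac13$, we get $\langle q,z\rangle\ge\frac23\vartheta^{L-1}-\delta\ge\frac12\vartheta^L$. Moreover, $z=Sg$ with $\|g\|\le\sigma_N^{-1}$. Hence $\|u^L-u^*\|\ge\sigma_N\vartheta^L/(2\alpha)$.

In both cases $\|w^L-w^*\|\ge c_2^L\bar m$ for a constant $c_2>0$. Now multiply $z$ by $\min\{\sigma_N,r/(2\bar m)\}$. The new datum lies in $\mathcal K$, and its unconstrained solution and iterates are the true ones. Its error is at least $c_2^L\min\{\sigma_N,r/2\}$. ∎

The tied networks of [15] track the Uzawa method for one fixed preconditioner with an arbitrarily small tolerance. As the tolerance tends to zero, their layer outputs tend to those of an exact tied network. Theorems 4.4 and 4.5 thus show that the depth $O(\log(1/\varepsilon))$ obtained there for the pair $(u^k,p^k)$ has the optimal order.

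### 4.4 A Lower Bound for the Control Alone

The preceding bounds involve the dual variable. We finish with the tied counterpart of (3.2), which concerns only the output of the network.

**Theorem 4.6.** *Let $\tau=0$, and let $S$ be the solution operator of the Dirichlet Poisson problem on $(0,1)^2$. There is $c>0$ such that $[u^L-u^*]_\infty\ge c^L$ for all $P$ and all $L\ge1$.*

*Proof.* Let $\varepsilon=[u^L-u^*]_\infty$ and $n=L-1$. Since $u^1=0$, we may assume that $n\ge1$. Put

$$\mu(p)=-S^*p-\alpha\Phi(-S^*p),\qquad g_e=\mu(p^*)-\mu(p^*+e),\qquad F(e)=\alpha^{-1}H^{-1}Sg_e.$$

Then (4.1) becomes

$$e^{k+1}=F(e^k)+M\big(e^k-F(e^k)\big),\qquad e^0=-p^*.\tag{4.5}$$

*Step 1: the recursion (4.5) with a small operator in place of $M$.* The kernel of $\alpha^{-1}S^*H^{-1}S$ is $\sum_j\frac{\sigma_j^2}{\alpha+\sigma_j^2}v_j(x)v_j(x')$, where we take the sine basis. It is continuous, and it is positive when $x$ and $x'$ are both the center of the square. So it is at least some $k_0>0$ on $\omega\times\omega$, where $\omega$ is a small ball around the center.

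Choose the datum so that $y=-S^*p^*$ is the positive multiple of $\sin(\pi x_1)\sin(\pi x_2)$ with maximum $\alpha b+h$. Let $E=\{y>\alpha b\}$. Fix $h\in(0,\alpha|a|)$ so small that $y<\alpha b-h$ outside $\omega$, $|E|<|\omega|$ and $4\Lambda^2|E|\le\alpha$. Define

$$\mathcal C=\Big\{e:\ \Lambda\|e\|\le\frac h2,\ \ S^*e\ge\frac{\alpha k_0}{4\Lambda}\|e\|\ \text{ on }\omega\Big\}.$$

For $e\in\mathcal C$, we have $g_e=1_E\min\{S^*e,\,y-\alpha b\}$, which equals $S^*e$ on $\{y>\alpha b+h/2\}$. For $e=e^0$, we have $g_e=(y-\alpha b)_+$. In both cases $g_e\ge0$ is supported in $E$, and

$$c_1\|e\|\le\|g_e\|_{L^1}\le h|E|$$

with a constant $c_1>0$. Consequently, $S^*F(e)\ge k_0\|g_e\|_{L^1}$ on $\omega$, and $\|F(e)\|\le\Lambda\|g_e\|_{L^1}/\alpha$.

So there is $\delta\in(0,\kappa^{-1/2})$ such that, for any operator $\hat M$ with $\|\hat M\|\le\sqrt\kappa\,\delta$, the vector $e^+=F(e)+\hat M(e-F(e))$ satisfies

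$$S^*e^+\ge\tfrac12k_0\|g_e\|_{L^1}\ \text{ on }\omega,\qquad\|e^+\|\le2\Lambda\|g_e\|_{L^1}/\alpha.$$

Then $e^+\in\mathcal C$ and $\|e^+\|\ge k_0c_1\|e\|/(2\Lambda)$. For $e\in\mathcal C$, neither $p^*$ nor $p^*+e$ activates the bounds on $\omega\setminus E$. Hence the solution $\hat e^k$ of (4.5) with $\hat M$ in place of $M$ satisfies

$$\|\Phi(-S^*(p^*+\hat e^n))-u^*\|\ge\alpha^{-1}\|S^*\hat e^n\|_{L^2(\omega\setminus E)}\ge c_2^n\tag{4.6}$$

with a constant $c_2>0$.

*Step 2: reduction to Step 1.* We may assume that $\varepsilon\le\delta^n$. Letting $z\to0$ and using (2.1) gives $\|S^*M^nH^{-1}\|\le\alpha\varepsilon$.

Let $\hat M=M\Pi$, where $\Pi$ is the spectral projection of $M$ for $[-\delta,\delta]$ in the inner product of $H$. Then $\|\hat M\|\le\sqrt\kappa\,\delta$. By the spectral theorem,

$$\|S^*(M^k-\hat M^k)\|\le C\varepsilon\delta^{-n}\qquad(0\le k\le n),$$

and in particular $\|S^*M^k\|\le C$. Solving (4.5) gives

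$$S^*e^k=S^*M^ke^0+\sum_{j<k}S^*(M^{k-1-j}-M^{k-j})F(e^j),$$

and likewise for $\hat e^k$. The vectors $\hat e^j$ are bounded, and $\|F(e)-F(\hat e)\|\le C\|S^*(e-\hat e)\|$. Subtracting the two formulas and using induction on $k$, we obtain $\|S^*(e^n-\hat e^n)\|\le C^n\varepsilon\delta^{-n}$.

For the datum $z$ of Step 1, (4.6) now yields

$$\varepsilon\|z\|\ge\|u^L-u^*\|\ge c_2^n-\alpha^{-1}C^n\varepsilon\delta^{-n}.$$

All constants are independent of $P$ and $L$, so $\varepsilon\ge c^L$. ∎

## 5 Conclusions

For box-constrained control of the Poisson equation, exact Uzawa layers with separate preconditioners reach every accuracy at depth three and no sooner. With a shared preconditioner, they need depth $\Theta(\log(1/\varepsilon))$. The logarithmic depth of the iUzawa-Net in its tracking regime is therefore caused by reusing one preconditioner, and is not forced by nonsmoothness or by the Uzawa structure.

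Three questions remain open:

1. Do three layers suffice without Assumption 2.1, for example under Neumann boundary conditions?
2. How must the ranks and norms of the preconditioners grow as $\varepsilon\to0$ at a fixed depth? Our construction uses arbitrarily small sets and arbitrarily high frequencies, so it does not apply on a fixed mesh.
3. Can untied Fourier multipliers of the form used in [15] reach depth $o(\log(1/\varepsilon))$?

## References

[1] P. Ablin, T. Moreau, M. Massias, and A. Gramfort, *Learning step sizes for unfolded sparse coding*, NeurIPS, 2019.

[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule*, J. ACM, 72 (2025).

[3] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997).

[4] T. Chen and H. Chen, *Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems*, IEEE Trans. Neural Netw., 6 (1995).

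[5] X. Chen, J. Liu, Z. Wang, and W. Yin, *Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds*, NeurIPS, 2018.

[6] X. Chen, J. Liu, Z. Wang, and W. Yin, *Hyperparameter tuning is all you need for LISTA*, NeurIPS, 2021.

[7] C. Cuchiero, P. Schmocker, and J. Teichmann, *Global universal approximation of functional input maps on weighted spaces*, arXiv:2306.03303.

[8] P. Fahy, M. Golbabaee, and M. J. Ehrhardt, *Greedy learning to optimize with convergence guarantees*, arXiv:2406.00260.

[9] K. Gregor and Y. LeCun, *Learning fast approximations of sparse coding*, ICML, 2010.

[10] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

[11] A. Kratsios, A. Neufeld, and P. Schmocker, *Neural operators which certifiably simultaneously solve infinitely many convex programs using logarithmic rank and linear complexity*, arXiv:2508.14995.

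[12] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numer., 8 (1999).

[13] B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987.

[14] Y. Song, X. Yuan, and H. Yue, *An inexact Uzawa algorithmic framework for nonlinear saddle point problems with applications to elliptic optimal control problem*, SIAM J. Numer. Anal., 57 (2019).

[15] Y. Song, X. Yuan, H. Yue, and T. Zeng, *Learning to control: The iUzawa-Net for nonsmooth optimal control of linear PDEs*, arXiv:2602.12273.

[16] S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa, and M. Ikeda, *Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform*, arXiv:2610.24293.
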